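# A Short Proof of Linear Convergence for Gauss-Southwell-q Coordinate Gradient Descent under a Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of the theorem of Bai, Ng and Qi on coordinate gradient descent with the Gauss-Southwell-q rule. The objective is the sum of a possibly nonconvex function with Lipschitz gradient and a possibly nonseparable convex function. The scaling matrices are bounded and uniformly positive definite, and the initial Armijo stepsizes are at most one and bounded away from zero. Under a local Lipschitzian error bound and separation of the stationary isocost sets, either the objective values tend to $-\infty$, or they converge Q-linearly and the iterates converge R-linearly. The proof rests on inserting two trial vectors into the direction-finding subproblem.

**AMS subject classifications:** 65K05, 90C26

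**Key words:** Coordinate descent, error bound, linear convergence rate.

## 1. Introduction

The problem studied in this note is

$$\min_x F_c(x) \overset{\text{def}}{=} f(x)+cP(x), \tag{1.1}$$

with $c>0$ and $P:\mathbb R^n\to(-\infty,\infty]$ proper, convex and lower semicontinuous. The function $f$ may be nonconvex. It is continuously differentiable on a neighborhood of $\operatorname{dom}P$, and for some $\zeta\ge0$,

$$\|\nabla f(y)-\nabla f(z)\|\le\zeta\|y-z\|\qquad\forall\,y,z\in\operatorname{dom}P. \tag{1.2}$$

These conditions are in force throughout. The main example is $P(x)=\|Lx\|_1$ with a difference matrix $L$, which is used in image restoration.

Luo and Tseng [9] derived linear rates for descent methods from a local error bound and a separation condition on the stationary points. Tseng and Yun [12] introduced the coordinate gradient descent (CGD) method and analyzed it in this way for separable $P$; see [13] for linear constraints. Bai, Ng and Qi [1, Theorem 3.1] obtained the linear rate for the nonseparable function $P(x)=\|Lx\|_1$ with the Gauss-Southwell-q rule. Their argument uses four lemmas whose proofs are referred to [12], including a perturbation bound for search directions. It continues with a long estimate of the objective gap at the next iterate.

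Shorter arguments have since appeared under other hypotheses. The closest to ours is that of Karimi *et al.* [4], who measure progress by the optimal value of the subproblem. They assume a proximal Polyak-Łojasiewicz inequality, and they also derive it from a global error bound for the set of minimizers. Block versions are given in [3, 11]. That inequality forces every stationary point to be a global minimizer, so these results do not contain the theorem of [1].

In another direction, Li and Pong [8, Theorem 4.1] showed that the Luo-Tseng conditions imply the Kurdyka-Łojasiewicz inequality with exponent $1/2$; see also [14]. The usual passage from this inequality to a rate requires a cluster point and small subgradients at the iterates. Damped or block steps need not produce small subgradients, and the line search analysis in [2] uses auxiliary points as well.

Here we prove the theorem of [1] from the definitions, for every $P$ as in (1.1). We insert two trial vectors into the subproblem.

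- A *shortened search direction* compares the optimal values for different scaling matrices. This makes the perturbation bound for directions unnecessary.
- The *difference of two points* compares their objective values. Read in both directions between the current iterate and a nearest stationary point, this one inequality gives both the limiting value and the rate. It involves no block, stepsize or scaling matrix of the method, and it replaces the estimate at the next iterate.

No subgradients, cluster points or prior convergence theorem are needed. The individual devices have precedents, which are credited where they occur. Our contribution is to reduce the whole local, nonconvex theorem to them.

One misprint in [1] must be corrected. Its Theorem 3.1 allows the lower bound $\underline\delta$ on the selection matrices to be zero, although its proof divides by $\underline\delta$. We take $\underline\delta>0$, as in [1, Lemma 3.1], and Remark 3.1 shows that the statement is false otherwise.

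Our notation follows [1]. The norm $\|\cdot\|$ is Euclidean, and $\mathcal N=\{1,\dots,n\}$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite, and $A\succ0$ means that $A$ is positive definite.

Section 2 describes the method and proves the two trial-vector estimates. Section 3 proves the theorem, and Section 4 concludes.

## 2. The coordinate gradient descent method

For $x\in\operatorname{dom}P$, put

$$\ell_x(d)\overset{\text{def}}{=}\nabla f(x)^Td+cP(x+d)-cP(x). \tag{2.1}$$

For $H\succ0$ and nonempty $\mathcal J\subseteq\mathcal N$, the subproblem is

$$q_H(x;\mathcal J)\overset{\text{def}}{=}\min_d\Big\{\ell_x(d)+\tfrac12d^THd\ \Big|\ d_j=0\ \ \forall j\notin\mathcal J\Big\}. \tag{2.2}$$

Its objective is lower semicontinuous, strongly convex and zero at $d=0$. Hence it has a unique minimizer $d_H(x;\mathcal J)$, and $q_H(x;\mathcal J)\le0$. When $\mathcal J=\mathcal N$ we write $d_H(x)$ and $q_H(x)$.

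**Algorithm 2.1.** (CGD method with the Gauss-Southwell-q rule [1, 12])

**Step 0.** Fix $x^0\in\operatorname{dom}P$, $\beta,\theta\in(0,1)$, $\gamma\in[0,1)$ and $v\in(0,1]$. Perform Steps 1–3 for $k=0,1,\dots$.

**Step 1.** Select $H^k\succ0$, $D^k\succ0$ and a nonempty $\mathcal J^k\subseteq\mathcal N$ with

$$q_{D^k}(x^k;\mathcal J^k)\le v\,q_{D^k}(x^k). \tag{2.3}$$

**Step 2.** Compute $d^k=d_{H^k}(x^k;\mathcal J^k)$ and $\Delta^k=\ell_{x^k}(d^k)+\gamma\,{d^k}^TH^kd^k$.

**Step 3.** Select $\alpha^k_{\rm init}>0$. Set $x^{k+1}=x^k+\alpha^kd^k$, where $\alpha^k$ is the first of the numbers $\alpha=\alpha^k_{\rm init}\beta^j$, $j=0,1,\dots$, for which

$$F_c(x^k+\alpha d^k)-F_c(x^k)\le\theta\alpha\Delta^k. \tag{2.4}$$

In [1] the matrices $D^k$ are diagonal. We do not need this.

### 2.1. Properties of search direction

We use two facts about $\ell_x$. Since $\ell_x$ is convex and $\ell_x(0)=0$,

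$$\ell_x(td)\le t\,\ell_x(d)\qquad\forall\,t\in(0,1]. \tag{2.5}$$

Integrating $\nabla f$ along a segment and using (1.2) gives

$$|F_c(x+d)-F_c(x)-\ell_x(d)|\le\tfrac\zeta2\|d\|^2\qquad\text{if } x+d\in\operatorname{dom}P. \tag{2.6}$$

Let $\bar X$ be the set of stationary points, that is, of points $y\in\operatorname{dom}P$ with $F_c'(y;d)\ge0$ for all $d$. The two facts give $F_c'(y;d)=\lim_{t\downarrow0}\ell_y(td)/t\le\ell_y(d)$. Therefore

$$y\in\bar X\iff \ell_y(d)\ge0\quad\forall\,d\in\mathbb R^n. \tag{2.7}$$

The first trial vector is a shortened search direction.

**Lemma 2.1.** *Let $x\in\operatorname{dom}P$, $\emptyset\ne\mathcal J\subseteq\mathcal N$, $A,B\succ0$ and $d=d_A(x;\mathcal J)$.*

(a) *If $0<t\le1$ and $tB\preceq A$, then $q_B(x;\mathcal J)\le t\,q_A(x;\mathcal J)$.*

(b) *We have $d^TAd\le-\ell_x(d)$, or equivalently $d^TAd\le-2q_A(x;\mathcal J)$.*

*Proof.* For $0<t\le1$, inserting $td$ into (2.2) and using (2.5) gives

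$$q_B(x;\mathcal J)\le t\Big(\ell_x(d)+\tfrac t2\,d^TBd\Big).$$

This proves (a). If $B=A$, the left side is $\ell_x(d)+\frac12d^TAd$. For $t<1$, rearranging and dividing by $1-t$ gives $\ell_x(d)+\frac{1+t}2d^TAd\le0$. Letting $t\uparrow1$ proves (b). □

The second trial vector is the difference of two points.

**Lemma 2.2.** *For $x\in\operatorname{dom}P$ and $y\in\bar X$,*

$$|F_c(x)-F_c(y)|\le-q_I(x)+\tfrac{1+\zeta}2\|x-y\|^2.$$

*Proof.* For any $x,y\in\operatorname{dom}P$, using (2.6) and then inserting $y-x$ into (2.2) gives

$$F_c(x)-F_c(y)\le-\ell_x(y-x)+\tfrac\zeta2\|x-y\|^2\le-q_I(x)+\tfrac{1+\zeta}2\|x-y\|^2.$$

The same inequality holds with $x$ and $y$ exchanged. If $y\in\bar X$, then $-q_I(y)=0\le-q_I(x)$ by (2.7), and the claim follows. □

**Remark 2.1.** Lemma 2.1(b) is in [12], and Lee and Wright [7, Corollary 1] obtain an inexact version by shortening the direction. Comparisons like Lemma 2.1(a) appear in [4, 5, 6]. The display in the proof of Lemma 2.2 is the familiar upper bound on the forward-backward envelope $F_c+q_I$ of [10]. A bound of this kind is used in [4] with $y$ a nearest global minimizer. Using it in both directions lets us treat arbitrary stationary points.

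## 3. Convergence analysis

The following assumption collects the conditions that [1, Theorem 3.1] places on the parameters.

**Assumption 3.1.** *For all $k$, $\underline\lambda I\preceq H^k\preceq\bar\lambda I$ and $\underline\delta I\preceq D^k\preceq\bar\delta I$, where $\underline\lambda,\underline\delta>0$. Moreover, $\inf_k\alpha^k_{\rm init}>0$ and $\sup_k\alpha^k_{\rm init}\le1$.*

We measure everything against the decrease

$$\sigma_k\overset{\text{def}}{=}F_c(x^k)-F_c(x^{k+1}).$$

The stepsize bound in the next proof is the standard one; see [12].

**Lemma 3.1.** *Under Assumption 3.1, every line search in Algorithm 2.1 terminates, and there is a constant $C>1$ such that*

$$\|x^{k+1}-x^k\|^2\le C\sigma_k\quad\text{and}\quad-q_I(x^k)\le C\sigma_k\qquad\forall k. \tag{3.1}$$

*Proof.* Put $p_k=-\ell_{x^k}(d^k)$. By Lemma 2.1(b), $\underline\lambda\|d^k\|^2\le p_k$ and $-p_k\le\Delta^k\le-(1-\gamma)p_k$. Fix $\hat\alpha\in(0,1]$ with $\zeta\hat\alpha\le2\underline\lambda(1-\theta)$. For $0<\alpha\le\hat\alpha$, (2.5) and (2.6) give

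$$F_c(x^k+\alpha d^k)-F_c(x^k)\le-\alpha p_k+\tfrac\zeta2\alpha^2\|d^k\|^2\le-\theta\alpha p_k\le\theta\alpha\Delta^k.$$

So the line search stops with $\alpha^k\ge\underline\alpha:=\min\{\beta\hat\alpha,\inf_j\alpha^j_{\rm init}\}$, and (2.4) yields

$$\sigma_k\ge\theta(1-\gamma)\underline\alpha\,p_k.$$

It remains to bound both left sides in (3.1) by multiples of $p_k$. Since $\alpha^k\le1$, we have $\|x^{k+1}-x^k\|^2\le p_k/\underline\lambda$. Next, let $t=\min\{1,\underline\delta/\bar\lambda,1/\bar\delta\}$, so that $tH^k\preceq D^k$ and $tD^k\preceq I$. Lemma 2.1(a) and the rule (2.3) give

$$-p_k\le q_{H^k}(x^k;\mathcal J^k)\le t\,q_{D^k}(x^k;\mathcal J^k)\le tv\,q_{D^k}(x^k)\le t^2v\,q_I(x^k).$$

Thus (3.1) holds with $C=\max\{1/\underline\lambda,\,1/(t^2v)\}\big/\big(\theta(1-\gamma)\underline\alpha\big)$. □

The hypothesis on the objective is that of [1, Assumption 3.2].

**Assumption 3.2.** (a) *The set $\bar X$ is nonempty. For each real $\xi\ge\inf F_c$ there are $\tau,\epsilon>0$ such that*

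$$\min_{y\in\bar X}\|x-y\|\le\tau\|d_I(x)\|\qquad\text{if } F_c(x)\le\xi\text{ and }\|d_I(x)\|\le\epsilon.$$

(b) *There is $\delta>0$ such that $F_c(y)=F_c(z)$ for all $y,z\in\bar X$ with $\|y-z\|<\delta$.*

The minimum in (a) is attained because $\bar X$ is closed. Indeed, (2.7) reads $cP(y)\le cP(z)+\nabla f(y)^T(z-y)$ for all $z$, and this passes to limits in $y$ by (1.2) and lower semicontinuity.

We now prove the main theorem. Taking $P(x)=\|Lx\|_1$ and diagonal $D^k$ gives [1, Theorem 3.1]. The use of Assumption 3.2(b) and the final summation go back to Luo and Tseng [9].

**Theorem 3.1.** *Let $F_c$ be as in (1.1)–(1.2), let $\{x^k\}$ be generated by Algorithm 2.1, and let Assumptions 3.1 and 3.2 hold. Then either $F_c(x^k)\downarrow-\infty$, or $\{F_c(x^k)\}$ converges at least Q-linearly and $\{x^k\}$ converges at least R-linearly to a stationary point.*

*Proof.* By (3.1), $\{F_c(x^k)\}$ is nonincreasing. Suppose that its limit $F^*$ is finite, so that $\sigma_k\to0$. By Lemma 2.1(b) and (3.1), $\|d_I(x^k)\|^2\le2C\sigma_k\to0$.

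Let $\bar x^k$ be a point of $\bar X$ nearest to $x^k$. For all large $k$, Assumption 3.2(a) with $\xi=F_c(x^0)$ gives $\|x^k-\bar x^k\|^2\le2C\tau^2\sigma_k$. Lemma 2.2 and (3.1) then give

$$|F_c(x^k)-F_c(\bar x^k)|\le K\sigma_k,\qquad K:=C\big(1+(1+\zeta)\tau^2\big). \tag{3.2}$$

In particular, $F_c(\bar x^k)\to F^*$. Since $x^k-\bar x^k\to0$ and $x^{k+1}-x^k\to0$, we also have $\bar x^{k+1}-\bar x^k\to0$. By Assumption 3.2(b), $F_c(\bar x^k)$ is eventually constant, and the constant must be $F^*$.

Put $e_k=F_c(x^k)-F^*\ge0$. For large $k$, (3.2) now reads $e_k\le K(e_k-e_{k+1})$, that is,

$$e_{k+1}\le\rho\,e_k,\qquad\rho:=1-1/K\in(0,1).$$

This is the Q-linear rate. By (3.1), $\|x^{k+1}-x^k\|\le\sqrt{Ce_k}=O(\rho^{k/2})$. Summing the geometric series shows that $\{x^k\}$ has a limit $x^*$ with $\|x^k-x^*\|=O(\rho^{k/2})$. Finally, $x^*=\lim_k\bar x^k\in\bar X$. □

**Remark 3.1.** The condition $\underline\delta>0$ cannot be relaxed to $\underline\delta\ge0$ as printed in [1]. Take $n=2$, $c=1$, $a=(1,-1)^T$ and

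$$P(x)=|x_1-x_2|,\qquad f(x)=\tfrac12\|x-a\|^2-(x_1-x_2).$$

Then $F_c(x)=\frac12\|x-a\|^2+2\max\{0,x_2-x_1\}$. We have $\bar X=\{a\}$ and $d_I(x)=a-x$, so Assumption 3.2 holds. Write $r^k=a-x^k$, and choose

$$x^0=0,\quad H^k=2I,\quad D^k=\operatorname{diag}\big((r_1^k)^2,(r_2^k)^2\big),\quad\alpha^k_{\rm init}=1,\quad\gamma=0,\quad\theta=v=\tfrac12.$$

Suppose that $r_1^k,-r_2^k\in(0,1]$, as is true for $k=0$. Then $0\prec D^k\preceq I$. For any diagonal $A\succ0$, the subproblem with the max term omitted is solved by $d_j=r_j^k/A_{jj}$, $j\in\mathcal J$. The max term is nonnegative and vanishes at $x^k+d$, so this $d$ also solves (2.2).

Hence $q_{D^k}(x^k;\{j\})=-\frac12$ and $q_{D^k}(x^k)=-1$, and either singleton satisfies (2.3). With $\mathcal J^k=\{j\}$, the unit step decreases $F_c$ by $\frac38(r_j^k)^2$, while $\theta\Delta^k=-\frac14(r^k_j)^2$. The step is accepted and halves $r_j^k$, so the supposition persists.

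Now take $\mathcal J^k=\{2\}$ for $k=0,1,4,9,\dots$ and $\mathcal J^k=\{1\}$ otherwise. Then $x^k\to a$, but $|r_2^k|=2^{-\lceil\sqrt k\rceil}$. Neither the iterates nor the objective values converge linearly.

## 4. Concluding remarks

Under (1.2) and Assumptions 3.1 and 3.2, the theorem of Bai, Ng and Qi follows from the convexity inequality (2.5) and the Taylor bound (2.6). The algorithm enters the proof of Theorem 3.1 only through (3.1), and the choice of coordinates enters (3.1) only through one use of the rule (2.3). This explains why neither separability nor the form $\|Lx\|_1$ plays any role. Like the theorem in [1], the result concerns exact solutions of (2.2). It makes no claim about the separable approximation used in the experiments of that paper.

## References

[1] Z.-J. Bai, M. K. Ng, and L. Qi, *A coordinate gradient descent method for nonsmooth nonseparable minimization*, Numer. Math. Theor. Meth. Appl., 2 (2009), pp. 377–402.

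[2] S. Bonettini, I. Loris, F. Porta, M. Prato, and S. Rebegoldi, *On the convergence of a linesearch based proximal-gradient method for nonconvex optimization*, arXiv:1605.03791, 2016.

[3] D. Csiba and P. Richtárik, *Global convergence of arbitrary-block gradient methods for generalized Polyak-Łojasiewicz functions*, arXiv:1709.03014, 2017.

[4] H. Karimi, J. Nutini, and M. Schmidt, *Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition*, arXiv:1608.04636, 2016.

[5] S. P. Karimireddy, A. Koloskova, S. U. Stich, and M. Jaggi, *Efficient greedy coordinate descent for composite problems*, arXiv:1810.06999, 2018.

[6] S. P. Karimireddy, S. U. Stich, and M. Jaggi, *Adaptive balancing of gradient and update computation times using global geometry and approximate subproblems*, in Proceedings of AISTATS, 2018.

[7] C.-p. Lee and S. J. Wright, *Inexact successive quadratic approximation for regularized optimization*, Comput. Optim. Appl., 72 (2019), pp. 641–674.

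[8] G. Li and T. K. Pong, *Calculus of the exponent of Kurdyka-Łojasiewicz inequality and its applications to linear convergence of first-order methods*, Found. Comput. Math., 18 (2018), pp. 1199–1232.

[9] Z.-Q. Luo and P. Tseng, *Error bounds and convergence analysis of feasible descent methods: a general approach*, Ann. Oper. Res., 46 (1993), pp. 157–178.

[10] P. Patrinos and A. Bemporad, *Proximal Newton methods for convex composite optimization*, in Proceedings of the 52nd IEEE Conference on Decision and Control, 2013.

[11] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She, *Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm*, arXiv:2307.01169, 2023.

[12] P. Tseng and S. Yun, *A coordinate gradient descent method for nonsmooth separable minimization*, Math. Program., 117 (2009), pp. 387–423.

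[13] P. Tseng and S. Yun, *Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization*, J. Optim. Theory Appl., 140 (2009), pp. 513–535.

[14] X. Wang, J. J. Ye, X. Yuan, S. Zeng, and J. Zhang, *Perturbation techniques for convergence analysis of proximal gradient method and other first-order algorithms via variational analysis*, arXiv:1810.10051, 2018.
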